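\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{Fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\bm{\mathcal X}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Completing Crowded Radio Map Tensors:\\ When Factor Posterior Sampling Reduces to Kriging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Factor diffusion posterior sampling completes a radio map tensor from generative priors of a single emitter, and reuses these priors for any number $R$ of emitters. This paper asks how much such priors are worth, beyond their first few moments, when $R$ is large. We show that the best polynomial estimator of degree $p$ is Bayes optimal up to a fraction $O(\rho^p)$ of the kriging error. Here $\rho$ is a single-emitter signal-to-interference-plus-noise ratio, which must lie below an inverse squared logarithm of the problem size. With $N$ sensors and $K$ bands, $\rho$ is of order $NK/R$ for all bounded priors at a fixed signal-to-noise ratio. The same holds without noise if the powers are random and the priors are incoherent. The rate is tight for every $p$. To leading order, the entire gain over kriging is given by a third-moment formula and is attained by an explicit quadratic estimator. The posterior of an entry is also close to the Gaussian reported by kriging. These conclusions hold even where the measurement vector is at total variation distance nearly one from its Gaussian approximation.
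\end{abstract}

\section{Introduction}
Radio map estimation (RME) infers received power over space and frequency from a limited number of sensors \cite{romero}. Its classical tool is kriging, which uses only the mean and covariance of the map. Generative priors use the whole distribution. A particularly economical design learns the distribution of one emitter and treats the map as a superposition \cite{deepsc}. Xu, Shrestha and Fu \cite{xu} recently realized this design with two diffusion models, one for the spatial loss field (SLF) and one for the power spectral density (PSD). Their method, \texttt{FactorDPS}, aims to sample the posterior of $R$ independent emitters, and needs no retraining when $R$ changes.

This raises a question that does not arise for a prior trained on aggregated maps. The single-emitter models stay fixed while $R$ grows, and superposition gradually hides the features that they have learned. \emph{How many emitters does it take before these models are worth no more than their covariances, and what remains of their advantage at that point?}

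\medskip\noindent{\bf Challenges.}
For a fixed number of measurements, the central limit theorem suggests that kriging eventually becomes optimal. Locating the transition is harder.

First, Gaussian approximation sets in too late. Even with one band, the readings of $N$ sensors can be far from Gaussian until $R$ is of order $N^2$.

Second, the summands are irregular. A learned SLF prior may be discrete or concentrated near a manifold, so no density or Poincar\'e inequality can be assumed.

Third, conditional means are fragile. A nearly Gaussian scalar can encode the target exactly in its low-order digits.

\medskip\noindent{\bf Contributions.}
We answer the question for the exact posterior, so the resulting limits apply to every algorithm.

\smallskip\noindent$\blacktriangleright$~{\it The Value of the Prior, to All Orders}:
Estimators of degree $p$ are Bayes optimal up to $O(\rho^p)$ times the kriging error, with constants independent of the priors and dimensions (Theorem~\ref{thm:main}). Under the conditions of Fact~\ref{fact:rho}, kriging is therefore nearly optimal once $R$ exceeds the number $NK$ of scalar measurements by a squared logarithm. We identify the leading term of the remaining gain and an estimator that attains it (Corollary~\ref{cor:quad}).

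\smallskip\noindent$\blacktriangleright$~{\it The Structure of the Posterior}:
Posterior marginals are nearly Gaussian (Theorem~\ref{thm:tv}). For an arbitrary SLF prior, no method does appreciably better than removing a limited number of conspicuous emitters and kriging the rest (Theorem~\ref{thm:any}).

\smallskip\noindent$\blacktriangleright$~{\it Tightness}:
The rate $(NK/R)^p$ is attained with uniformly placed sensors. At least one logarithm is necessary, and so is either noise or randomness of the powers (Sec.~\ref{sec:tight}).

\medskip\noindent{\bf Notation:}
We use $\circ$ and $\otimes$ for the outer and Kronecker products, and $\preceq$ for the semidefinite order. The Euclidean or Frobenius norm is $|\cdot|$, the $L^2$ norm of a random variable is $\|\cdot\|_2$, and total variation distance is ${\rm TV}$. Smooth functions that are bounded together with each derivative form the class $C_b^\infty$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the degree $p$ and may change between lines.

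\section{Background}
\subsection{Problem Statement}
Following \cite{xu}, consider an $I\times J$ grid, $K$ bands and the tensor $\X=\sum_{r=1}^R\bm S_r\circ\bm c_r$.

\begin{assumption}\label{as:iid}
The SLFs $\bm S_r\in[0,1]^{I\times J}$ share one distribution, the PSDs $\bm c_r\in[0,1]^K$ share another, and all $2R$ factors are independent.
\end{assumption}

This is the prior of \cite{xu} with a normalization of the entries. It may be conditioned on a building map. Fix any set $\varOmega$ of $N$ sensor locations, and let $\bm s_r\in\mathbb R^N$ be the restriction of $\bm S_r$ to $\varOmega$. The measurements are
\begin{equation}
\bm y=\sum_{r=1}^R\bm a_r+\bm w,\qquad \bm a_r=\bm s_r\otimes\bm c_r,
\end{equation}
where $\bm w\sim\mathcal N(\bm0,\sigma^2\bm I)$ is independent of the factors and $\sigma\ge0$. The target $x$ is any linear functional of $\X$, such as an entry. Its Bayes error is $V_\infty=\E\Var(x|\bm y)$. An exact posterior draw has mean squared error $2V_\infty$.

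\subsection{From Kriging to Generative Priors}
Let $V_p$ be the least mean squared error of a polynomial in $\bm y$ of degree at most $p$; this is the low-degree error of \cite{schramm}. The minimizer $\hat x_1$ for $p=1$ is kriging with the true mean and covariance. The minimizer for general $p$ depends on the two priors only through their moments of order at most $2p$. Hence $V_p-V_\infty$ bounds the value of everything else that the generative models know.

\subsection{Existing Results}
Kriging has been compared with deep estimators and diffusion samplers empirically \cite{empirical,ha}. The guarantees in \cite{xu,jalal,adcock} bound the error of posterior sampling through covering numbers, and \cite{liu} studies model mismatch and sampling rates. None of them bounds $V_1-V_\infty$. Bevilacqua and Araya \cite{bevilacqua} prove asymptotic optimality of kriging in another limit, where sensors become dense in a fixed transformed Gaussian field.

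The closest mathematical results concern sums of independent scalars. The denoising error of a normalized sum is monotone in $R$ \cite{guo}. Its Fisher information converges at rate $1/R$ under a Poincar\'e inequality \cite{jb,abbn} or a spectral gap condition \cite{johnson}, and admits Edgeworth-type expansions \cite{bcg}. Skewness already appears there as the leading obstruction. Classical conditional limit theorems \cite{holst,dey} treat a fixed number of conditioning variables.

The map $\X$ can also be viewed as a random network of width $R$. Gaussian limits of such posteriors are known for fixed data \cite{hron}, and Bayes optimality of kernel methods in a proportional regime has been derived for Gaussian weights and inputs \cite{cui}. For zero-mean Gaussian weights, the map is Gaussian given the SLFs, and only a sample covariance needs to be controlled. This route is unavailable for nonnegative powers, because revealing the SLFs also reveals the component $\sum_r\bm S_r\circ\E\bm c_r$ of the target. We know of no earlier bound on $V_p-V_\infty$ for general priors that permits nearly as many measurements as summands.

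\section{A Single-Emitter SINR}
An emitter is masked by noise and by the continuously varying part of the interference. To isolate the latter, represent the PSD distribution as
\begin{equation}\label{eq:dither}
\bm c=\bm c^\circ+\sum_{i=1}^K\xi_i\bm u_i ,
\end{equation}
where the $\xi_i\sim\mathcal U(-1,1)$ are independent of each other and of the random vectors $(\bm c^\circ,\bm u_1,\ldots,\bm u_K)$. This is no restriction, since $\bm u_i=\bm0$ is allowed. Nonzero $\bm u_i$ are available when, for example, the PSD contains a lobe whose independent amplitude has a density bounded below on an interval. Put
\[
\bm\Phi=\E\sum_i\bm u_i\bm u_i^\top,\qquad \bm\Psi=\E\,\bm s\bm s^\top,\qquad \bm\Lambda=\sigma^2\bm I+R\,\bm\Psi\otimes\bm\Phi .
\]

\begin{Def}
A number $\rho\ge1/R$ is \emph{admissible} if $\bm a_1\bm a_1^\top\preceq\rho\bm\Lambda$ almost surely.
\end{Def}

For invertible $\bm\Lambda$, this bounds the signal-to-interference-plus-noise ratio (SINR) $\bm a_1^\top\bm\Lambda^{-1}\bm a_1$ by $\rho$.

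\begin{Fact}\label{fact:rho}
(a) For all priors, if $\sigma>0$, then $\rho=\max\{1,{\rm snr}\}\,NK/R$ is admissible, where ${\rm snr}=R/\sigma^2$.

(b) Suppose that the incoherence conditions $\bm s\bm s^\top\preceq\mu_{\rm s}N\bm\Psi$ and $\bm c\bm c^\top\preceq\mu_{\rm c}K\bm\Phi$ hold almost surely, with $\mu_{\rm s},\mu_{\rm c}\ge1$. Then $\rho=\mu_{\rm s}\mu_{\rm c}NK/R$ is admissible for every $\sigma\ge0$.
\end{Fact}
\begin{IEEEproof}
For (a), use $|\bm a_1|^2\le NK$. For (b), take the Kronecker product of the two inequalities.
\end{IEEEproof}

Independent $\mathcal U(0,1)$ powers in all bands give $\bm\Phi=\bm I/4$. One uniformly chosen band with a $\mathcal U(0,1)$ power gives $\bm\Phi=\bm I/(4K)$. In both cases $\mu_{\rm c}=4$.

\section{Optimality of Moment-Based Estimation}
Assumption~\ref{as:iid} is in force throughout.

\subsection{The Posterior Mean}
\begin{theorem}\label{thm:main}
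For each $p\ge1$ there are $c_p,C_p>0$ such that, if $\rho$ is admissible and
\begin{equation}\label{eq:small}
\rho\le c_p/\log^2(2RNK),
\end{equation}
then every target satisfies
\[
0\le V_p-V_\infty\le C_p\,\rho^p\,V_1 .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Summing over entries gives the same bound for the squared Frobenius error of the whole tensor. For $p=1$, the theorem says that no method improves on kriging by more than a fraction $O(\rho)$. A single exact posterior draw is then nearly $3$ dB worse than kriging. Without noise, $V_1$ is proportional to $R$. Under Fact~\ref{fact:rho}(b), the full priors are therefore worth at most the removal of $O(\mu_{\rm s}\mu_{\rm c}NK)$ emitters, however large $R$ is.

The case $p=2$ determines the gain. Let $\bar{\bm y}=\Cov(\bm y)^{-1/2}(\bm y-\E\bm y)$, with the inverse taken on the range, and define the third-moment matrix
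\[
\bm Q=\E\big[(x-\hat x_1)\,\bar{\bm y}\bar{\bm y}^\top\big].
\]

\begin{Corollary}\label{cor:quad}
Under the conditions of Theorem~\ref{thm:main} with $p=2$,
\[
V_\infty=V_1-\tfrac12|\bm Q|^2+O(\rho^2V_1),\qquad |\bm Q|^2\le12\rho V_1 .
\]
The estimator $\hat x_1+\frac12(\bar{\bm y}^\top\bm Q\bar{\bm y}-\tr\bm Q)$ has error $V_\infty+O(\rho^2V_1)$.
\end{Corollary}
\begin{IEEEproof}
See Appendix~\ref{app:rest}.
\end{IEEEproof}

Third central moments add over emitters. Thus $\bm Q$ is $R$ times an expectation under the single-emitter priors, and evaluating it involves no posterior sampling.

\subsection{The Posterior Distribution}
Samplers also quantify uncertainty. For a single entry, kriging reproduces this as well.

\begin{theorem}\label{thm:tv}
Let $x=\X(i,j,k)$ with $(i,j)\notin\varOmega$ and $V_1>0$. Suppose that the conditions of Fact~\ref{fact:rho}(b) hold for the $N+1$ locations $\varOmega\cup\{(i,j)\}$, and that $\rho=\mu_{\rm s}\mu_{\rm c}(N+1)K/R$ satisfies \eqref{eq:small} with $p=1$. Then
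\[
\E\,{\rm TV}\big({\rm Law}(x|\bm y),\ \mathcal N(\hat x_1,V_1)\big)\le C\sqrt\rho .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rest}.
\end{IEEEproof}

\subsection{Arbitrary SLF Priors at High SNR}
Rare SLFs, such as those of emitters next to a sensor, can make $\mu_{\rm s}$ large. They turn out to be the only obstruction. For a set $\mathbb B$ of SLFs, consider an oracle that reveals every emitter with $\bm S_r\in\mathbb B$, together with its two factors. Let $V_1^{\mathbb B}$ be the mean error obtained by subtracting these emitters and kriging the remaining ones, using their number and their conditional prior.

\begin{theorem}\label{thm:any}
Let $\sigma>0$, let $\bm c\bm c^\top\preceq\mu_{\rm c}K\bm\Phi$ almost surely, and let $1/R\le\epsilon\le c/\log^2(2RNK)$. For every SLF prior there is a set $\mathbb B$ such that the expected number of revealed emitters is at most
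\[
\frac{2\mu_{\rm c}NK}{\epsilon}\log\big(1+{\rm snr}\cdot\lambda_{\max}(\bm\Phi)\big),
\]
and $V_\infty\ge(1-C\epsilon)V_1^{\mathbb B}$ for every target.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rest}.
\end{IEEEproof}

\begin{Remark}
The proofs borrow several ideas. Projecting a function of a sum onto individual summands follows \cite{dks,jb,johnson}. Splitting a smooth component off a distribution is a standard device; see \cite{bally}. The set $\mathbb B$ comes from a version of the outlier removal of Dunagan and Vempala \cite{dv}. Two steps remove the dependence on dimension. Lemma~\ref{lem:fisher} turns a faint Gaussian component into a Fisher information bound at the scale of the full covariance. Lemma~\ref{lem:chaos} shows that each Taylor order beyond the order of a projection costs a factor $\sqrt\rho$.
\end{Remark}

\begin{Remark}
The results concern crowded spectrum, known priors and squared error on the linear power scale. The experiments of \cite{xu} use at most eight emitters and hundreds of sensors or more. They lie far on the other side of the threshold, so there is no conflict with the gains reported there.
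\end{Remark}

\section{Tightness}\label{sec:tight}
Let $\mathcal V_p$ be the sum of $V_p$ over all entries of $\X$. All examples have $\sigma=0$ and are verified in Appendix~\ref{app:tight}.

\begin{Prop}\label{prop:rate}
Let $p\ge1$ and $R\ge NK$, and let $2N$ divide $IJ$. There are priors for which $\rho=4(p+2)NK/R$ is admissible for every $\varOmega$, and for uniformly drawn $\varOmega$,
\[
\E_\varOmega[\mathcal V_p-\mathcal V_\infty]\ge c\,\rho^p\,\E_\varOmega\mathcal V_1>0 .
\]
\end{Prop}

\begin{Prop}\label{prop:need}
Let $K=1$. Each of the following occurs for suitable priors and sensors.

(a) The value $\rho=12N/R$ is admissible, but the TV distance between $\bm y$ and the Gaussian with the same mean and covariance tends to one whenever $N\le R=o(N^2)$.

(b) With $R=\lceil N\log N\rceil$, the value $\rho=8/\log N$ is admissible, but $V_\infty/V_1\to0$ for some entry.

(c) With $N=1$ and $c_r\equiv1$, one has $a_1^2\le(16/R)\Var y$, but $V_\infty=0<V_1$ for some entry.
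\end{Prop}

Part (a) shows that Theorem~\ref{thm:main} extends well beyond the range of Gaussian approximation. By (b), condition \eqref{eq:small} can be relaxed by at most one logarithm. By (c), $\bm\Lambda$ cannot be replaced with $\Cov(\bm y)$.

\section{Conclusion}
Once emitters outnumber scalar measurements by the margin in \eqref{eq:small}, each additional polynomial degree shrinks the bound on the gap to the Bayes error by a factor of order $\rho$. Kriging is nearly optimal, and third moments account for the leading correction. Whether one logarithm suffices in \eqref{eq:small} remains open, as do the cases of dependent emitters and log-domain loss.

\clearpage
\appendices
\noindent{\bf Supplementary Material}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Setup}
We use a slightly more general model, which Theorem~\ref{thm:tv} requires. Let $\zeta_r$ collect all variables of emitter $r$. Its contribution is $\bm a_r=\bm a_r^\circ+\sum_{i=1}^K\xi_{ri}\bm b_{ri}\in\mathbb R^M$, where $M\le NK+1$ and the $\xi_{ri}$ are as in \eqref{eq:dither}. The noise is $\bm w\sim\mathcal N(\bm0,\bm\Gamma)$, and
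\[
\bm\Lambda=\bm\Gamma+R\,\E\sum_i\bm b_{1i}\bm b_{1i}^\top,\qquad \bm a_r\bm a_r^\top\preceq\rho\bm\Lambda .
\]
In Theorem~\ref{thm:main}, $\bm b_{ri}=\bm s_r\otimes\bm u_{ri}$ and $\bm\Gamma=\sigma^2\bm I$.

Put $\bm v_r=\bm a_r-\E\bm a_r$ and $\bm\Sigma=\Cov(\bm v_1)$, and center the measurements, so that $\bm y=\sum_r\bm v_r+\bm w$. Since $\Var\xi_{ri}=1/3$, we have $\Cov(\bm y)\succeq\bm\Lambda/3$. The two matrices have the same range. Restrict to it and change coordinates so that $\Cov(\bm y)=\bm I$. Then
\begin{equation}\label{eq:white}
R\bm\Sigma+\bm\Gamma=\bm I,\qquad \bm v_r^\top\bm\Lambda^{-1}\bm v_r\le4\rho,\qquad|\bm v_r|^2\le12\rho .
\end{equation}
Write $\bar{\bm v}=\bm v_1+\dots+\bm v_p$ and $\eta=\exp(-1/(10\sqrt\rho))$. We choose $c_p$ last. By \eqref{eq:small} and $\rho\ge1/R$, this makes $R$ as large as needed, and makes each factor of the form $CR^C\eta^c$ below smaller than $\rho^{4p}$.

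For a symmetric tensor $\bm D$ of order $\ell\ge j$, let $|\bm D|_{j,\bm\Theta}$ be its Frobenius norm after $\bm\Theta^{1/2}$ is applied to its last $\ell-j$ modes. We say that $\bm z$ \emph{contains} $\mathcal N(\bm0,\bm\Theta)$ if its law is the convolution of this Gaussian with some probability law.

\begin{lemma}\label{lem:smooth}
On an enlarged probability space there are a vector $\bm z$ and a deterministic matrix $\bm\Theta\succ0$ with the following properties.

(i) $\bm z-\bm w$ is a function of $\zeta_{p+1},\ldots,\zeta_R$ and independent auxiliary variables, and $\Pr(\bar{\bm v}+\bm z\ne\bm y)\le\eta$.

(ii) $\bm z$ contains $\mathcal N(\bm0,\bm\Theta)$, and $\bm v_r^\top\bm\Theta^{-1}\bm v_r\le C\sqrt\rho$.

(iii) For $f\in C_b^\infty$ and $j\le\min\{\ell,4p\}$, we have $|\E\nabla^\ell f(\bm z)|_{j,\bm\Theta}\le C\sqrt{(\ell-j)!}\,\|f(\bm z)\|_2$.
\end{lemma}

Property (ii) implies, for every Borel set $\mathbb A$,
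\begin{equation}\label{eq:shift}
\Pr(\bm z\in\mathbb A)\le2\Pr(\bar{\bm v}+\bm z\in\mathbb A),\qquad \Pr(\bar{\bm v}+\bm z\in\mathbb A\,|\,\bar{\bm v})\le2\Pr(\bm z\in\mathbb A)^{1/2}.
\end{equation}
Indeed, let $\gamma$ be the density of $\mathcal N(\bm0,\bm\Theta)$. Since $\E\bar{\bm v}=\bm0$, Jensen's inequality gives $\E\gamma(\bm t-\bar{\bm v})\ge\gamma(\bm t)\exp(-\frac12\E\bar{\bm v}^\top\bm\Theta^{-1}\bar{\bm v})$, which proves the first bound. The second is Cauchy--Schwarz, because the likelihood ratio of the shifted Gaussian has second moment $\exp(\bar{\bm v}^\top\bm\Theta^{-1}\bar{\bm v})$.

Next, combine the Hoeffding decomposition in $\zeta_1,\ldots,\zeta_R$ with the Hermite decomposition in $\bm w$. Let $\pi_j$ be the orthogonal projection onto the components that involve exactly $a$ emitters and have Hermite degree $i$, where $a+i=j$. Let $\E_r$ integrate out $\zeta_r$, and put $\Delta_r={\rm Id}-\E_r$. For $j\le p$ and smooth $F$, define the tuple of random tensors
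\[
L_jF=\bigg(\sqrt{\tbinom Ra/i!}\ \Delta_1\cdots\Delta_a\E_{a+1}\cdots\E_p\,(\bm\Gamma^{1/2})^{\otimes i}\nabla^iF(\bar{\bm v})\bigg)_{a+i=j},
\]
with its $L^2$ inner product and norm $\|\cdot\|$. For a standard Gaussian $\bm g$, the Hermite expansion reads
\begin{equation}\label{eq:parseval}
\E\phi(\bm g)^2=\sum_{i\ge0}|\E\nabla^i\phi(\bm g)|^2/i! .
\end{equation}
Let $f$ be a polynomial or belong to $C_b^\infty$. By \eqref{eq:parseval} and exchangeability of the emitters,
\begin{equation}\label{eq:iso}
\|\pi_jf(\bm y)\|_2=\|L_jF\|,\qquad\text{where }F(\bm t)=\E f(\bm t+\bm y-\bar{\bm v}).
\end{equation}
The same identity holds for inner products.

\begin{lemma}\label{lem:chaos}
Let $F_\ell(\bm t)=\langle\bm D,\bm t^{\otimes\ell}\rangle/\ell!$ with $\bm D$ symmetric, and let $j\le p$. If $\ell<j$, then $L_jF_\ell=0$. If $\ell=j$, then $\|L_jF_\ell\|\ge c|\bm D|$. If $\ell\ge j$ and $\bm v_r^\top\bm\Xi^{-1}\bm v_r\le\nu^2$ for some $\bm\Xi\succ0$, then
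\[
\|L_jF_\ell\|\le C\,p^\ell\nu^{\ell-j}\,|\bm D|_{j,\bm\Xi}/(\ell-j)! .
\]
\end{lemma}

\subsection{Main Proof}
The kriging residual lies in the range of $\pi_1$. We show that a function of $\bm y$ that is orthogonal to polynomials of degree $p$ is nearly annihilated by $\pi_1$.

\emph{Step 1: Taylor expansion.} Let $f\in C_b^\infty$, let $F$ be as in \eqref{eq:iso}, and put
\[
\varepsilon=\sqrt\rho,\qquad H=\|f(\bm y)\|_2+\eta^{1/4}\|f\|_\infty .
\]
By \eqref{eq:shift} and Lemma~\ref{lem:smooth}(i), $\|f(\bm z)\|_2\le2H$. The function $\tilde F(\bm t)=\E f(\bm t+\bm z)$ is a Gaussian convolution of a bounded function, hence entire. Write $\tilde F=\sum_\ell F_\ell$, where $F_\ell$ has the coefficient tensor $\bm D_\ell=\E\nabla^\ell f(\bm z)$, and put $d_\ell=|\bm D_\ell|$. Lemma~\ref{lem:smooth}(iii), and Lemma~\ref{lem:chaos} with $\bm\Xi=\bm I$, give
\begin{equation}\label{eq:low}
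d_\ell\le CH,\qquad\|L_jF_\ell\|\le C\varepsilon^{\ell-j}d_\ell\qquad(j\le p,\ j\le\ell\le4p).
\end{equation}
For $\ell>4p$, take $\bm\Xi=\bm\Theta$ instead, which gives $\|L_jF_\ell\|\le C(C\rho^{1/4})^{\ell-j}H$. These terms sum to at most $C\rho^{(3p+1)/4}H\le C\varepsilon^{p+1}H$.

The $(a,i)$ entry of $L_jF$ represents $\binom Ra^{1/2}$ times the component of $f(\bm y)$ on emitters $1,\ldots,a$ with Hermite degree $i$. By Lemma~\ref{lem:smooth}(i), the same is true of $L_j\tilde F$ and $f(\bar{\bm v}+\bm z)$. Hence $\|L_jF-L_j\tilde F\|\le2R^{p/2}\sqrt\eta\,\|f\|_\infty\le\varepsilon^{p+1}H$. Altogether,
\begin{equation}\label{eq:taylor}
\Big\|L_jF-\sum_{\ell=j}^{4p}L_jF_\ell\Big\|\le C\varepsilon^{p+1}H\qquad(j\le p).
\end{equation}

\emph{Step 2: Testing against polynomials.} Let $\Pi$ be the orthogonal projection onto polynomials in $\bm y$ of degree at most $p$, and put $\alpha=\|\Pi f(\bm y)\|_2$. Fix $j\le p$. Convolution with the law of $\bm y-\bar{\bm v}$ preserves the leading part of a polynomial. So there is a polynomial $P$ of degree at most $j$ with $\E P(\bm t+\bm y-\bar{\bm v})=F_j(\bm t)$. Since $\pi_iP(\bm y)=0$ for $i>j$, \eqref{eq:iso} and \eqref{eq:low} give $\|P(\bm y)\|_2\le Cd_j$ and
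\[
\Big|\sum_{i\le j}\langle L_iF_j,L_iF\rangle\Big|=|\E P(\bm y)f(\bm y)|\le Cd_j\alpha .
\]
Insert \eqref{eq:taylor} and isolate the term $\|L_jF_j\|^2\ge cd_j^2$. This yields
\begin{equation}\label{eq:system}
d_j\le C\Big(\alpha+\varepsilon^{p+1}H+\sum_{(i,\ell)}\varepsilon^{j+\ell-2i}d_\ell\Big),
\end{equation}
where the sum runs over $0\le i\le j$ and $i\le\ell\le4p$ with $(i,\ell)\ne(j,j)$.

For a constant $A\ge1$, let $\delta=\max_{\ell\le4p}(A\varepsilon)^\ell d_\ell$, and multiply \eqref{eq:system} by $(A\varepsilon)^j$. The $(i,\ell)$ term becomes at most $A^{j-\ell}\rho^{j-i}\delta$. This is at most $\delta/A$ if $i=j$, and at most $A^p\rho\delta$ if $i<j$. Choose $A$ large and then $c_p$ small. For $j\le p$ we get
\[
(A\varepsilon)^jd_j\le C(\alpha+\varepsilon^{p+1}H)+\delta/2 .
\]
For $p<\ell\le4p$, \eqref{eq:low} gives $(A\varepsilon)^\ell d_\ell\le C\varepsilon^{p+1}H$. Thus $\delta\le C(\alpha+\varepsilon^{p+1}H)$. Now \eqref{eq:low} and \eqref{eq:taylor} with $j=1$ give
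\begin{equation}\label{eq:key}
\|\pi_1f(\bm y)\|_2\le C\big(\alpha/\varepsilon+\varepsilon^pH\big).
\end{equation}
By $L^2$ approximation with the same uniform bound, \eqref{eq:key} holds for every bounded measurable $f$.

\emph{Step 3: Truncation.} Let $T=x-\hat x_1$. Then $T=\sum_re_r+\bm\beta^\top\bm w$, where $e_r$ is a centered function of $\zeta_r$, so $\pi_1T=T$. Put $G=T-\Pi T$ and $f_0(\bm y)=\E[G|\bm y]$. Then $\|G\|_2^2\le V_1$, $\Pi f_0=0$, and
\[
V_p-V_\infty=\|f_0\|_2^2=\E[Tf_0].
\]
The event $\mathcal E=\{|f_0(\bm y)|>\eta^{-1/8}\sqrt{V_1}\}$ has probability at most $\eta^{1/4}$. By \eqref{eq:shift}, Lemma~\ref{lem:smooth}(i) and exchangeability, its conditional probability given any $p$ or fewer emitters is at most $C\eta^{1/8}$.

Given $\bm w$, the Hoeffding decomposition writes $G$ as a sum of at most $(R+1)^p$ orthogonal terms $G_{\mathcal S}$. Each depends on a set $\mathcal S$ of at most $p$ emitters, and is a polynomial of degree at most $p$ in $\bm w$. The Gaussian $L^4$ norm of such a polynomial is at most $3^{p/2}$ times its $L^2$ norm \cite[Ch.~5]{janson}. Cauchy--Schwarz, given the emitters in $\mathcal S$, therefore yields $\E[G_{\mathcal S}^2\mathbf 1_{\mathcal E}]\le C\eta^{1/16}\E G_{\mathcal S}^2$. Hence
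\[
\|f_0\mathbf 1_{\mathcal E}\|_2^2\le\E[G^2\mathbf 1_{\mathcal E}]\le C(R+1)^p\eta^{1/16}V_1\le\rho^{4p}V_1 .
\]
Apply \eqref{eq:key} to $f=f_0-f_0\mathbf 1_{\mathcal E}$, for which $\alpha\le\rho^{2p}\sqrt{V_1}$ and $H\le\|f_0\|_2+\eta^{1/8}\sqrt{V_1}$. We obtain
\[
\|f_0\|_2^2\le\sqrt{V_1}\big(\|\pi_1f\|_2+\rho^{2p}\sqrt{V_1}\big)\le C\sqrt{\rho^pV_1}\,\|f_0\|_2+C\rho^pV_1 .
\]
Thus $\|f_0\|_2^2\le C\rho^pV_1$, which proves the theorem.

\subsection{Proof of Lemma~\ref{lem:chaos}}
We have $\nabla^iF_\ell(\bar{\bm v})=\bm D[\bar{\bm v}^{\otimes(\ell-i)}]/(\ell-i)!$, where brackets denote contraction. Expand the tensor power into $p^{\ell-i}$ words in $\bm v_1,\ldots,\bm v_p$. The operator $\Delta_1\cdots\Delta_a\E_{a+1}\cdots\E_p$ is an $L^2$ contraction, and it annihilates each word that omits one of $\bm v_1,\ldots,\bm v_a$. If $\ell<j$, no word survives.

In a surviving word, keep one copy of each of $\bm v_1,\ldots,\bm v_a$. Remove the other $\ell-j$ letters by Cauchy--Schwarz. This costs $\nu^{\ell-j}$ and applies $\bm\Xi^{1/2}$ to their modes. The kept letters are independent with covariance $\bm\Sigma\preceq\bm I/R$, and $\bm\Gamma\preceq\bm I$. So the word has $L^2$ norm at most $R^{-a/2}\nu^{\ell-j}|\bm D|_{j,\bm\Xi}$. Since $\binom Ra\le R^a$, the upper bound follows.

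If $\ell=j$, the surviving words are the $a!$ orderings of $\bm v_1,\ldots,\bm v_a$, and the operator fixes them. Using $\binom Ra\ge cR^a/a!$, the symmetry of $\bm D$ and \eqref{eq:white},
\[
\|L_jF_j\|^2=\sum_{a+i=j}\frac{\binom Ra}{i!}\big\langle\bm D,(\bm\Sigma^{\otimes a}\otimes\bm\Gamma^{\otimes i})\bm D\big\rangle\ge\frac c{j!}\big\langle\bm D,(R\bm\Sigma+\bm\Gamma)^{\otimes j}\bm D\big\rangle=\frac c{j!}|\bm D|^2 .
\]

\subsection{A Fisher Information Bound}
\begin{lemma}\label{lem:fisher}
Let $\bm v_1,\ldots,\bm v_n$ be i.i.d.\ and centered. Let $\bm z$ be independent of them and contain $\mathcal N(\bm0,\bm\Theta)$, where $\bm\Theta\succ0$. Suppose that $\bm v_1^\top\bm\Theta^{-1}\bm v_1\le1/(4m+4)$ for an integer $m\ge1$ with $16^m\ge n$. For $f\in C_b^\infty$, put $\bm g=\E\nabla f(\sum_r\bm v_r+\bm z)$ and $W=\E f(\sum_r\bm v_r+\bm z)^2$. Then
\[
n\,\E(\bm g^\top\bm v_1)^2\le CW
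\]
with an absolute constant $C$.
\end{lemma}
\begin{IEEEproof}
Define $\phi_{\bm v}(\bm t)=\E f(\bm v+\bm v_2+\dots+\bm v_n+\bm t)$, $\bar\phi=\E\phi_{\bm v_1}$ and $\omega(\bm v)=\|(\phi_{\bm v}-\bar\phi)(\bm z)\|_2$. Given $\bm z$, the variables $(\phi_{\bm v_r}-\bar\phi)(\bm z)$ are the first-order Hoeffding components of $f$. Therefore
\begin{equation}\label{eq:bessel}
n\,\E\,\omega(\bm v_1)^2\le W,\qquad\E\,\phi_{\bm v_1}(\bm z)^2\le W .
\end{equation}
Fix two values $\bm v,\bm v'$ of $\bm v_1$. Put $\bm d=\bm v-\bm v'$ and $\theta=(m+1)^{-1/2}$, so that $\bm d^\top\bm\Theta^{-1}\bm d\le\theta^2$. By \eqref{eq:parseval}, every $\phi\in C_b^\infty$ satisfies
\begin{equation}\label{eq:herm}
|\E\,\partial_{\bm d}^i\phi(\bm z)|\le\sqrt{i!}\,\theta^i\|\phi(\bm z)\|_2 .
\end{equation}
Note that $\sqrt{i!}\,\theta^i\le1$ for $i\le m+1$. Let $h(s)=\E\phi_{\bm v'}(s\bm d+\bm z)$. Applying \eqref{eq:herm} to $\phi_{\bm v'}-\bar\phi$ and to $\phi_{\bm v}-\phi_{\bm v'}$ gives
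\[
|h'(0)-\bm g^\top\bm d|\le\omega(\bm v'),\qquad|h^{(i)}(1)-h^{(i)}(0)|\le\omega(\bm v)+\omega(\bm v')\quad(0\le i\le m).
\]
The function $h$ is entire. Its Taylor series, \eqref{eq:herm} and $(m+1+i)!\le2^{m+1+i}(m+1)!\,i!$ give
\[
\sup_{[0,1]}|h^{(m+1)}|\le\sum_{i\ge0}\frac{\sqrt{(m+1+i)!}\,\theta^{m+1+i}}{i!}\|\phi_{\bm v'}(\bm z)\|_2\le C2^{m/2}\|\phi_{\bm v'}(\bm z)\|_2 .
\]
The Euler--Maclaurin formula states that
\[
h'(0)=\sum_{i=0}^m\frac{B_i(0)}{i!}\big[h^{(i)}(1)-h^{(i)}(0)\big]+\frac{(-1)^{m+1}}{m!}\int_0^1B_m(s)h^{(m+1)}(s)\,ds ,
\]
where the Bernoulli polynomials satisfy $|B_i|/i!\le4(2\pi)^{-i}$ on $[0,1]$. Since $2\pi/\sqrt2>4$,
\[
|\bm g^\top\bm d|\le C\big(\omega(\bm v)+\omega(\bm v')+4^{-m}\|\phi_{\bm v'}(\bm z)\|_2\big).
\]
Square this, average over independent $\bm v,\bm v'$, and use \eqref{eq:bessel} and $n16^{-m}\le1$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:smooth}}
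Let $q=4p+1$ and $n=\lfloor(R-p)/(2q)\rfloor\ge cR$. From emitters $p+1,\ldots,R$, form $q$ disjoint blocks of size $2n$. Call $n$ emitters in each block its \emph{helpers}. Write $\bm w$ as a sum of $q$ independent $\mathcal N(\bm0,\bm\Gamma/q)$ vectors, one for each block.

Let $\psi$ be the density of the sum of a $\mathcal U(-\frac12,\frac12)$ variable and an independent centered Gaussian of variance $\sqrt\rho$. Then $\psi\le1$, and its mass outside $[-1,1]$ is at most $2e^{-1/(8\sqrt\rho)}\le1/3$. So $\mathcal U(-1,1)$ is a mixture in which $\psi$, conditioned on $[-1,1]$, has weight $1/3$. Call a helper's variable $\xi_{ri}$ \emph{marked} if it comes from this component. Replace each marked variable by one with density $\psi$, coupled to agree with it except with probability $2e^{-1/(8\sqrt\rho)}$.

For one block, let $\bm G=\bm\Gamma/q+\sum_{\rm marked}\bm b_{ri}\bm b_{ri}^\top$. Then
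\[
\E\bm G=\bm\Gamma/q+\tfrac n{3R}(\bm\Lambda-\bm\Gamma)\succeq\mu\bm\Lambda,\qquad\mu=\tfrac n{3R}\ge c .
\]
By continuity, $\bm a_r^\top\bm\Lambda^{-1}\bm a_r\le\rho$ also holds at the corners $\xi_{ri}=\pm1$. Averaging over them gives $\sum_i\bm b_{ri}^\top\bm\Lambda^{-1}\bm b_{ri}\le\rho$. After splitting $\bm\Gamma/q$ into small deterministic pieces, $\bm\Lambda^{-1/2}\bm G\bm\Lambda^{-1/2}$ is thus a sum of independent positive semidefinite matrices of norm at most $\rho$, with mean at least $\mu\bm I$. By the matrix Chernoff inequality \cite[Thm.~1.1]{tropp}, such a sum is at least $\mu\bm I/2$ except with probability $Me^{-\mu/(8\rho)}$. If this event fails, replace the block's modified helpers by an independent copy conditioned on its success. The event does not involve the Gaussian parts of the marked variables.

Let $\bm z$ be $\bm y-\bar{\bm v}$ after these replacements. It is altered with probability at most $2RKe^{-1/(8\sqrt\rho)}+qMe^{-\mu/(8\rho)}\le\eta$, which proves (i).

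Given all the non-Gaussian variables, the helpers and noise of a block sum to a Gaussian vector with covariance at least $\sqrt\rho\,\bm G\succeq\bm\Theta$, where $\bm\Theta=\mu\sqrt\rho\,\bm\Lambda/2$. So this sum contains $\mathcal N(\bm0,\bm\Theta)$. With \eqref{eq:white}, this proves (ii).

Let $\bm z_b$ be the sum over block $b$, including its noise, and let $\bm g=\E\nabla\phi(\bm z_b)$. By \eqref{eq:small}, Lemma~\ref{lem:fisher} applies to the $n$ unmodified emitters with $m=\lceil\log R\rceil$. It gives $R\,\bm g^\top\bm\Sigma\bm g\le C\E\phi(\bm z_b)^2$. Applying \eqref{eq:parseval} to the block's noise gives $\bm g^\top\bm\Gamma\bm g\le q\E\phi(\bm z_b)^2$. By \eqref{eq:white},
\begin{equation}\label{eq:block}
|\E\nabla\phi(\bm z_b)|^2\le C\,\E\phi(\bm z_b)^2\qquad(\phi\in C_b^\infty).
\end{equation}
The blocks are independent. For (iii), apply \eqref{eq:block} entrywise to $j\le q-1$ blocks in turn, removing one derivative each time. Remove the other $\ell-j$ derivatives by \eqref{eq:parseval}, using the Gaussian contained in the last block. Jensen's inequality handles the remaining summands.

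\section{Proofs of Corollary~\ref{cor:quad} and Theorems~\ref{thm:tv}--\ref{thm:any}}\label{app:rest}
\subsection{Proof of Corollary~\ref{cor:quad}}
Use the coordinates \eqref{eq:white}, and write $\bm v=\bm v_1$. For symmetric $\bm B$, let $P_{\bm B}=\bm y^\top\bm B\bm y-\tr\bm B$. Additivity of third and fourth cumulants gives
\begin{gather*}
\bm Q=R\,\E[e_1\bm v\bm v^\top],\qquad\E[P_{\bm B}\,\bm y]=R\,\E[(\bm v^\top\bm B\bm v)\bm v],\\
\E P_{\bm B}^2=2|\bm B|^2+R\big[\Var(\bm v^\top\bm B\bm v)-2\tr(\bm B\bm\Sigma\bm B\bm\Sigma)\big].
\end{gather*}
By \eqref{eq:white}, both $R\,\E(\bm v^\top\bm B\bm v)^2$ and $R\tr(\bm B\bm\Sigma\bm B\bm\Sigma)$ are at most $12\rho|\bm B|^2$. Cauchy--Schwarz then gives $|\E[P_{\bm B}\bm y]|^2\le12\rho|\bm B|^2$. It also gives $|\bm Q|^2=R\,\E[e_1\bm v^\top\bm Q\bm v]\le\sqrt{12\rho V_1}\,|\bm Q|$, which is the claimed bound on $\bm Q$.

Thus $P_{\bm B}$ and its part orthogonal to affine functions both have variance $(2+O(\rho))|\bm B|^2$. The residual $T$ is orthogonal to affine functions, and $\E[TP_{\bm B}]=\langle\bm B,\bm Q\rangle$. Optimizing over $\bm B$ gives
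\[
V_1-V_2=\big(\tfrac12+O(\rho)\big)|\bm Q|^2=\tfrac12|\bm Q|^2+O(\rho^2V_1).
\]
Likewise, $\E(T-\frac12P_{\bm Q})^2=V_1-\frac12|\bm Q|^2+O(\rho^2V_1)$. Theorem~\ref{thm:main} with $p=2$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:tv}}
Append $x$ as a noiseless measurement, and call the result $\bm y_+=(\bm y,x)$. Each emitter's contribution is a subvector of $\bm s\otimes\bm c$ on the $N+1$ locations. So Appendix~\ref{app:main} applies to $\bm y_+$ with $p=1$.

Let $T=x-\hat x_1$ and $\bm\kappa=\E[T\bm y_+]$. In whitened coordinates, $|\bm\kappa|^2\le V_1$. The tuple $L_1F_1$ represents the linear function $\bm D_1^\top\bm y_+$, and $\pi_1T=T$. Hence \eqref{eq:low} and \eqref{eq:taylor} give
\[
\E[Tf(\bm y_+)]=\bm\kappa^\top\bm D_1+O(\sqrt{\rho V_1}\,H).
\]
Moreover, $|\E\nabla f(\bm v_1+\bm z)-\bm D_1|\le\sum_{\ell\ge2}\E|\nabla F_\ell(\bm v_1)|\le C\sqrt\rho\,H$. Here we used Lemma~\ref{lem:smooth}(iii) with $j=\ell$ for $\ell\le4$, and with $j=1$ for $\ell>4$. With Lemma~\ref{lem:smooth}(i), we obtain the coordinate-free bound
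\begin{equation}\label{eq:stein}
\big|\E[Tf(\bm y_+)-\partial_{\bm\kappa}f(\bm y_+)]\big|\le C\sqrt{\rho V_1}\,\|f\|_\infty+2\eta\|\partial_{\bm\kappa}f\|_\infty .
\end{equation}
In the original coordinates, $\bm\kappa=(\bm0,V_1)$.

Let $h(t,\bm y)$ be smooth, compactly supported and $[0,1]$-valued, and let $Z\sim\mathcal N(0,1)$ be independent of $\bm y$. The Stein equation $\partial_tg-tg=h-\E_Zh(Z,\bm y)$ has a solution $g\in C_b^\infty$ with $|g|\le\sqrt{\pi/2}$ and $|\partial_tg|\le2$ \cite[Ch.~2]{cgs}. Take $f=g(T/\sqrt{V_1},\bm y)$, so that $\partial_{\bm\kappa}f=\sqrt{V_1}\,\partial_tg$. Then \eqref{eq:stein} gives
\[
|\E h(T/\sqrt{V_1},\bm y)-\E h(Z,\bm y)|\le C\sqrt\rho .
\]
The supremum over $h$ is the TV distance between two joint laws with the same $\bm y$-marginal. It equals the expected TV distance between their conditional laws.

\subsection{Proof of Theorem~\ref{thm:any}}
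We may assume $\bm\Phi\ne\bm0$. Put $\lambda=\sigma^2/\lambda_{\max}(\bm\Phi)$ and $\tau=\epsilon/(\mu_{\rm c}K)$. For a weight $\chi(\bm S)\in[0,1]$, define
\[
\bm A_\chi=\lambda\bm I+R\,\E[\chi\,\bm s\bm s^\top],\qquad \mathcal J(\chi)=\log\det(\bm A_\chi/\lambda)+\tau R\,\E[1-\chi].
\]
A minimizer $\chi_*$ exists by weak-$*$ compactness. Let $\ell(\bm s)=\bm s^\top\bm A_{\chi_*}^{-1}\bm s$ and $\mathbb B=\{\ell(\bm s)>\tau\}$. Concavity gives
\[
\mathcal J(\chi)\le\mathcal J(\chi_*)+R\,\E[(\chi-\chi_*)(\ell(\bm s)-\tau)],
\]
so $\chi_*=0$ almost surely on $\mathbb B$. Consequently,
\[
\tau R\Pr(\mathbb B)\le\mathcal J(\chi_*)\le\mathcal J(1)\le N\log(1+R/\lambda).
\]
If $\Pr(\mathbb B)>1/2$, enlarge $\mathbb B$ to all SLFs. This at most doubles the count and makes $V_1^{\mathbb B}=0$.

Otherwise, let $R'$ be the number of unrevealed emitters. Hoeffding's inequality gives $\Pr(R'<R/4)\le e^{-R/8}\le8\epsilon$. Given the oracle's information, these emitters are i.i.d., with $\bm\Psi'=\E[\bm s\bm s^\top|\bm S\notin\mathbb B]$. They satisfy $\bm s\bm s^\top\preceq\tau\bm A_{\chi_*}\preceq\tau(\lambda\bm I+R\bm\Psi')$, and therefore
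\[
\bm a\bm a^\top\preceq\epsilon\,(\sigma^2\bm I+R\,\bm\Psi'\otimes\bm\Phi).
\]
So $4\epsilon$ is admissible for them when $R'\ge R/4$. Their kriging error $V_1(R')$ is a minimum of nondecreasing affine functions of $R'$, hence nondecreasing. The oracle cannot increase the Bayes error. By Theorem~\ref{thm:main},
\[
V_\infty\ge(1-C\epsilon)\,\E\big[V_1(R')\mathbf 1_{\{R'\ge R/4\}}\big]\ge(1-C\epsilon)(1-8\epsilon)\,V_1^{\mathbb B}.
\]

\section{Proofs of Propositions~\ref{prop:rate}--\ref{prop:need}}\label{app:tight}
\subsection{Proof of Proposition~\ref{prop:rate}}
Divide the grid into $N$ equal regions, each with two equal halves. An emitter independently and uniformly chooses a region, a band, a power in $[0,1]$ and a type $i\in\{0,\ldots,p+1\}$. Put
\[
s(i)=\frac i{p+1},\qquad d(i)=\frac{(-1)^i}{2^{p+2}(p+1)}\binom{p+1}i .
\]
Its SLF is $s(i)$ on the first half of its region, $s(i)/2+d(i)\in[0,1]$ on the second half, and zero elsewhere. There are $(p+2)N$ equally likely SLFs, so Fact~\ref{fact:rho}(b) holds with $\mu_{\rm s}=p+2$ and $\mu_{\rm c}=4$. Let $\lambda=R/(NK)\ge1$. Every entry has variance at most $\lambda$, so $\mathcal V_1\le IJK\lambda$.

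Under uniform sampling without replacement, a given region has exactly one sensor in its first half and none in its second with probability at least $\frac12(1-1/N)^{N-1}\ge1/(2e)$. Let $x$ be an entry in the second half of such a region, and let $y$ be that sensor's reading in the same band. Then $x=y/2+T$, where $T$ sums power times $d(i)$ over the emitters in this region and band.

Averaging against $d(i)$ takes a finite difference of order $p+1$. For an emitter in this region, $\bm y$ is affine in $i$ when all else is fixed. Hence $T$ is orthogonal to every polynomial in $\bm y$ of degree at most $p$, and $V_p-V_\infty=\|\E[T|\bm y]\|_2^2$. For $f=(y-\E y)^{p+1}$, the same calculation leaves only the leading coefficient, and gives $|\E[Tf]|=c\lambda$. Rosenthal's inequality gives $\E f^2\le C\lambda^{p+1}$. Therefore
\[
V_p-V_\infty\ge(\E[Tf])^2/\E f^2\ge c\lambda^{1-p}.
\]
Such entries form an expected fraction of at least $1/(4e)$ of the tensor, which proves the claim.

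\subsection{Proof of Proposition~\ref{prop:need}}
(a) Use the preceding priors with $p=K=1$, and place one sensor in the first half of each region. Let $f=\sum_{n=1}^N(y_n-\E y_n)^3$ and $\lambda=R/N$. One emitter contributes a third central moment $3/(32N)-O(N^{-2})$ to each sensor, so $\E f\ge cR$ for large $N$. Deleting an emitter changes one reading by at most one, and the readings have fourth central moments $O(\lambda^2)$. The Efron--Stein inequality thus gives $\Var f\le CR\lambda^2$.

Under the matching Gaussian, $f$ has mean zero. Since $\Cov(\bm y)\preceq\lambda\bm I$, the Gaussian Poincar\'e inequality bounds its variance by $27R\lambda^2$. As $R\lambda^2=o(R^2)$, Chebyshev's inequality shows that thresholding $f$ separates the two laws.

(b) Let $c_r\sim\mathcal U(0,1)$. With probability $1/2$, the SLF is one everywhere. Otherwise it is the indicator of a uniformly chosen sensor, and we call the emitter local. Then $\mu_{\rm s}=2$ and $\mu_{\rm c}=4$, so $8/\log N\ge 8N/R$ is admissible. Let $x$ be an unobserved entry. Keeping only the variance due to the powers,
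\[
V_1\ge\frac R{24}\min_{\bm\beta}\Big[(1-\bm1^\top\bm\beta)^2+\frac{|\bm\beta|^2}N\Big]=\frac R{24(N^2+1)} .
\]
On the other hand, $\min_ny_n=x$ unless every sensor has a local emitter. Occupancy counts are negatively associated \cite{dr}, so that event has probability at most $\exp\big(-N(1-\frac1{2N})^R\big)\le e^{-c\sqrt N}$. Thus $V_\infty\le R^2e^{-c\sqrt N}=o(V_1)$.

(c) Let $b_r,t_r$ be independent fair bits. Let the SLF equal $\frac12\big(b_r+\frac{t_r}{R+1}\big)$ at the sensor and $t_r$ at the target. Then $a_1^2\le1$ and $\Var y\ge R/16$. The fractional part of $2y$ is $x/(R+1)$, so $V_\infty=0$. Since $x$ is not an affine function of $y$, we have $V_1>0$.

\end{document}
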